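# On the stability of high-order tuners for time-varying cost functions: a short proof by shifting the minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms that run in real time need stability guarantees that hold while the cost function changes. Gibson, Acharya, Parashar, Gaudio and Annaswamy (2025) gave such a guarantee for gradient descent with second order dynamics on time-varying smooth convex costs. We give a short, self-contained proof of their main theorem. Convexity is applied once, at the minimizer shifted along the current gradient, and no co-coercivity or interpolation inequality is needed. The limit asserted in the printed theorem needs two corrections, both implicit in the original proof, and we show that neither can be omitted. The same argument gives a bound for costs that have no common minimizer.

## 1 Introduction

When a model is trained while it is deployed, the optimizer is part of a running system, and certifying the system includes checking a stability proof for the optimizer. A short proof is easier to check and to adapt. Our subject is the stability of Gradient Descent (GD) with momentum when the cost is **time varying**.

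Momentum entered optimization with Polyak (1964) and Nesterov (1983). In adaptive control, update laws with higher order dynamics go back to the **High-order Tuner (HT)** of Morse (1992). Gaudio et al. (2021) proved stability of a discrete time HT for regression with time-varying data, and Moreu & Annaswamy (2022) treated general smooth convex costs. Gibson et al. (2025, Theorem 1) simplified the algorithm and allowed a much larger, time-varying set of hyper-parameters.

We reprove this last theorem for its whole parameter range. The original proof blends two inequalities for smooth convex functions, with a weight $\lambda_t$, and carries the result through the Lyapunov difference. We use $\lambda_t$ to define a point instead,

$$w_t=x^*+\frac{1+\lambda_t}{2N_t}\nabla f_t(x_t).$$

The theorem then comes down to two observations. The Lyapunov difference is at most a positive multiple of $f_t(w_t)-f_t(x_t)$, and $w_t$ is at least as good a point as $x_t$.

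Section 2 sets up the problem and Section 3 contains the proof. Section 4 compares it with earlier work. Section 5 justifies the two corrections to the printed statement, and Section 6 concludes.

## 2 Problem setting and the update rule

For costs $f_t:\mathbb R^n\to\mathbb R$, $t=0,1,\dots$, and arbitrary $y_0,z_0$, the HT is

$$
\begin{aligned}
x_t&=\beta_tz_t+(1-\beta_t)y_t,\\
y_{t+1}&=x_t-\alpha_t\nabla f_t(x_t),\\
z_{t+1}&=z_t-\eta_t\nabla f_t(x_t),
\end{aligned}\tag{1}
$$

where $\alpha_t=\mu_t/N_t$ and $\eta_t=\gamma_t/N_t$. We write $\bar\beta_t=1-\beta_t$, and norms are Euclidean. The assumptions are those of Gibson et al.

**Assumption 1.** Each $f_t$ is convex and has an $L_t$-Lipschitz gradient, with $\sup_tL_t<\infty$.

**Assumption 2.** Some point $x^*$ minimizes every $f_t$.

**Assumption 3.** The normalizers $N_t>0$ satisfy $L_t\le N_t\le\bar N$ for a constant $\bar N$.

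Convexity and smoothness enter through the tangent bounds

$$0\le f_t(v)-f_t(u)-\nabla f_t(u)^\top(v-u)\le\frac{N_t}{2}\|v-u\|^2.\tag{2}$$

Both are immediate from the definitions. Put $u_s=u+s(v-u)$. For the left bound, let $s\downarrow0$ in $[f_t(u_s)-f_t(u)]/s\le f_t(v)-f_t(u)$. For the right bound, integrate $[\nabla f_t(u_s)-\nabla f_t(u)]^\top(v-u)\le sN_t\|v-u\|^2$ over $s\in[0,1]$.

## 3 Stability for time-varying costs

We motivate the shift with plain GD in §3.1 and prove the theorem in §3.2. In §3.3 we drop Assumption 2. The proof in §3.2 depends only on (1) and (2).

### 3.1 Warm-up: where the shift comes from

Let $a=\nabla f(x)/N$ and take the GD step $x^+=x-2\theta a$. Then

$$\|x^+-x^*\|^2-\|x-x^*\|^2=4\theta\,a^\top(x^*+\theta a-x).$$

The usual analysis splits the right side into a negative inner product and a positive multiple of $\|a\|^2$, and then needs co-coercivity to compare the two. Left whole, the right side is a multiple of the linearization of $f(x^*+\theta a)-f(x)$, so convexity bounds it directly. The same thing happens for the HT.

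### 3.2 The general proof for smooth convex costs

**Theorem 1** (Gibson et al., 2025). *Let Assumptions 1–3 hold and let $\epsilon>0$. Suppose there are $\lambda_t\in[0,1-\epsilon]$ and $\xi_t\ge\epsilon$ such that, for every $t$,*

$$c_5<0\qquad\text{and}\qquad c_7-\frac{c_6^2}{4c_5}\le0,\tag{3}$$

*where*

$$
\begin{aligned}
c_5&=\gamma_t^2+\xi_{t+1}(\gamma_t-\mu_t)^2-(1+\lambda_t)\gamma_t,\\
c_6&=2[\xi_{t+1}(\gamma_t-\mu_t)+\gamma_t],\\
c_7&=\xi_{t+1}-\xi_t\bar\beta_t^{-2}.
\end{aligned}
$$

*Then along every trajectory of (1) the Lyapunov function*

$$W_t=\|z_t-x^*\|^2+\xi_t\|y_t-z_t\|^2$$

*is nonincreasing, hence bounded, and*

$$\sum_{t\ge0}\gamma_t\,[f_t(x_t)-f_t(x^*)]\le\bar NW_0/\epsilon.\tag{4}$$

*In particular, $f_t(x_t)-f_t(x^*)\to0$ if $\inf_t\gamma_t>0$.*

The printed statement omits $\inf_t\gamma_t>0$, which its proof uses, and has $f_t(x_{t+1})$ where its proof has $f_t(x_t)$. Section 5 shows that the limit can fail if either correction is left out.

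**Proof.** Subtracting constants, assume $f_t(x^*)=0$, so that $f_t\ge0$. Fix $t$, drop that subscript, and set

$$a=\frac{\nabla f(x)}{N},\qquad b=x-z,\qquad\theta=\frac{1+\lambda}{2},\qquad w=x^*+\theta a.$$

Condition (3) is the discriminant test for the form $Q=c_5\|a\|^2+c_6\,a^\top b+c_7\|b\|^2$, so $Q\le0$. Also, $c_5<0$ forces $\gamma>0$.

By (1) we have $z_{t+1}=z-\gamma a$, $\;y_{t+1}-z_{t+1}=b+(\gamma-\mu)a$ and $y-z=b/\bar\beta$. Substituting $x^*-z=b-\theta a+(w-x)$ and then using the left bound in (2),

$$
\begin{aligned}
W_{t+1}-W_t&=\gamma^2\|a\|^2+2\gamma\,a^\top(x^*-z)+\xi_{t+1}\|b+(\gamma-\mu)a\|^2-\xi_t\bar\beta^{-2}\|b\|^2\\
&=Q+2\eta\,\nabla f(x)^\top(w-x)\\
&\le2\eta\,[f(w)-f(x)].
\end{aligned}\tag{5}
$$

The right bound in (2), applied at $x^*$ (where the gradient vanishes) and then at $x$, gives

$$f(w)\le\theta^2\,\frac N2\|a\|^2\le\theta^2\,[f(x)-f(x-a)]\le\theta^2f(x).\tag{6}$$

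Since $2(1-\theta^2)\ge1-\lambda\ge\epsilon$, we get $W_{t+1}-W_t\le-\epsilon\,\eta_tf_t(x_t)\le0$. Summing over $t$, with $W_t\ge0$ and $\eta_t\ge\gamma_t/\bar N$, gives (4). ∎

**Remark 1** (all signals are bounded). Condition (3) implies $c_7\le0$, so

$$\epsilon\|x_t-z_t\|^2\le\xi_{t+1}\|x_t-z_t\|^2\le\xi_t\|y_t-z_t\|^2\le W_0.\tag{7}$$

Together with $\|z_t-x^*\|^2\le W_0$, this bounds $x_t,y_t,z_t$, and hence also $\|\nabla f_t(x_t)\|\le\bar N\|x_t-x^*\|$.

**Remark 2** (endpoints). Proposition 1 and Corollary 1.1 of Gibson et al. use two boundary cases, and the proof covers both. If $\beta_t=1$, then $b=0$ and $c_7\|b\|^2$ is to be read as $-\xi_t\|y_t-z_t\|^2$, so $c_5<0$ alone gives $Q\le0$. If $\lambda_t=1$, then (5) and (6) still give $W_{t+1}\le W_t$.

### 3.3 Costs without a common optimal point

Inequality (5) does not use the optimality of $x^*$. Only (6) has to change when Assumption 2 is dropped.

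**Proposition 1.** *Keep the hypotheses of Theorem 1, but replace Assumption 2 by $f_t\ge0$. For any $u\in\mathbb R^n$, let $W_t(u)$ be $W_t$ with $u$ in place of $x^*$. Then for every $T$,*

$$W_T(u)+\epsilon\sum_{t<T}\eta_tf_t(x_t)\le W_0(u)+\frac4\epsilon\sum_{t<T}\eta_tf_t(u).$$

**Proof.** Take $w=u+\theta a$. As in (6), $f\ge0$ gives $\|\nabla f(v)\|^2\le2Nf(v)$ for every $v$. By (2) and convexity of the square,

$$
\begin{aligned}
f(w)&\le f(u)+\theta\|\nabla f(u)\|\,\|a\|+\theta^2\frac N2\|a\|^2\\
&\le\Big(\sqrt{f(u)}+\theta\sqrt{f(x)}\Big)^2\le\frac{f(u)}{1-\theta}+\theta f(x).
\end{aligned}
$$

Insert this in (5), use $1-\theta\ge\epsilon/2$, and sum. ∎

So the states stay bounded whenever $\sum_t\eta_tf_t(u)<\infty$ for some $u$. This includes a minimizer that jumps finitely many times, the case considered in Gibson et al. (2025, Theorem 2): normalize $\min f_t=0$ and let $u$ be the last minimizer.

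## 4 Connections to earlier work

### 4.1 High-order tuners

The only earlier proof of Theorem 1 that we know is the original one. The function $W_t$, the form $Q$ and the final summation all come from it. The difference lies in how the cost is handled.

Gibson et al. start from the interpolation inequality

$$f(u)-f(v)\le\nabla f(u)^\top(u-v)-\tfrac1{2L}\|\nabla f(u)-\nabla f(v)\|^2,$$

quoted from Bubeck (2015, Lemma 3.5) as their Lemma A.8. They specialize it to the minimizer and blend it with a gradient bound (Lemma A.6) to obtain a $\lambda$-dependent inequality (Lemma A.9). That inequality is then carried through successive bounds on $W_{t+1}$ and $W_{t+1}-W_t$.

Here the interpolation inequality, the blend and the intermediate bounds are all absent. The term $-(1+\lambda_t)\gamma_t$ in $c_5$, which those lemmas serve to produce, comes from the definition of $w$ and is part of an exact identity. What remains is the single line (6), whose last two steps are the usual proof of the gradient bound.

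The original argument gives the per-step constant $2(1-\lambda_t)$, and our $2(1-\theta^2)$ is at least three quarters of that. This constant is not part of the original statement.

### 4.2 Shifted comparison points

Evaluating a function at a point displaced by a gradient is a classical device. The proof of Bubeck's lemma, specialized to the minimizer, uses the point $x^*+a$. We make the length of the displacement depend on $\lambda_t$ and put the point directly into the Lyapunov difference.

Wu et al. (2024) also absorb a squared gradient term by shifting a comparator. They study GD for the logistic loss, and their shift is along a fixed separating direction. Bounds of the kind in Proposition 1 are well known for methods without momentum (Cesa-Bianchi et al., 1993; Srebro et al., 2010).

### 4.3 Passivity and fixed point iterations

Inequality (5) is a dissipation inequality, in the spirit of Hu & Lessard (2017). In that language the shift is a loop transformation with feedthrough $\theta/N$. Moalemi & Forbes (2026) use such a transformation for momentum methods with a fixed cost and constant hyper-parameters. They assume a sector bound on the gradient and apply a passivity theorem.

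Maulén et al. (2022) treat inertial iterations of a time-varying family of quasi-nonexpansive maps. Their Lyapunov function and parameter conditions are different, and their application to gradients goes through co-coercivity.

## 5 Are the two corrections needed?

Both are. Neither affects the stability claim, and nothing in this section is used in the proof of Theorem 1.

Condition (3) does allow $\gamma_t\to0$. For instance, $\gamma_t=\mu_t=1/(t+2)$, $\beta_t=\frac12$, $\xi_t=1$ and $\lambda_t=0$ give $c_5=\gamma_t^2-\gamma_t<0$ and $c_7-c_6^2/(4c_5)=-3+\gamma_t/(1-\gamma_t)<0$. The next result shows that requiring $\inf_t\gamma_t>0$ excludes only parameter sequences for which the convergence claim is false.

**Proposition 2.** *Let $\gamma_t,\mu_t,\beta_t,\lambda_t,\xi_t$ satisfy the conditions of Theorem 1, with $\inf_t\gamma_t=0$. Then there is a problem satisfying Assumptions 1–3 on which neither $f_t(x_t)-f_t(x^*)$ nor $f_t(x_{t+1})-f_t(x^*)$ tends to zero.*

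**Proof.** Put $\delta_t=\gamma_t+\sqrt{2\gamma_t/\epsilon}$ and choose an infinite set $S$ of times with $\sum_{t\in S}\delta_t\le\frac14$. Take $n=1$, $N_t=1$, $x^*=0$ and $y_0=z_0=1$. Let $f_t(x)=x^2/2$ for $t\in S$, and $f_t=0$ otherwise.

Let $e_t=\sqrt{\xi_t}\,|y_t-z_t|$, so that $e_0=0$. Since $c_5<0$, we have $\xi_{t+1}(\gamma_t-\mu_t)^2\le2\gamma_t$. With (7), this gives $e_{t+1}\le e_t+\sqrt{2\gamma_t}\,|f_t'(x_t)|$, and therefore

$$|x_t-1|\le|z_t-1|+\frac{e_t}{\sqrt\epsilon}\le\sum_{s\in S,\ s<t}\delta_s|x_s|.$$

By induction $|x_t-1|\le\frac12$ for all $t$. Both gaps are thus at least $\frac18$ for $t\in S$. ∎

The printed index can fail even with constant parameters.

**Example 1.** Take $n=1$, $N_t=\mu_t=\xi_t=1$, $\gamma_t=\lambda_t=\frac12$ and $\beta_t=2$. Then $c_5=-\frac14$ and $c_6=c_7=0$, so (3) holds. Let

$$f_t(x)=\tfrac12\big(\min\{0,(-1)^tx\}\big)^2,\qquad x^*=0,\quad z_0=0,\quad y_0=-1.$$

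Every gradient the algorithm sees is zero, and $x_t=(-1)^t$. Hence $f_t(x_t)=0$ but $f_t(x_{t+1})=\frac12$ for every $t$.

**Remark 3.** The two indices give the same limit when $\inf_t\gamma_t>0$, $\beta_t\in[0,1]$ and $\xi_t$ is constant, as in the explicit parameter choices of Gibson et al. To see this, put $a_t=\nabla f_t(x_t)/N_t$ and $d_t=y_t-z_t$.

By (6) and the summability of $\eta_t[f_t(x_t)-f_t(x^*)]$, we have $a_t\to0$. The condition $c_5<0$ bounds $\gamma_t$ and $\mu_t$, so $z_{t+1}-z_t\to0$ and $d_{t+1}-\bar\beta_td_t\to0$. The states are bounded and $W_t$ converges, so

$$\beta_t^2\|d_t\|^2\le(1-\bar\beta_t^2)\|d_t\|^2\to0.$$

Thus $x_{t+1}-x_t=-\mu_ta_t-\beta_{t+1}d_{t+1}\to0$, and (2) with Remark 1 gives $f_t(x_{t+1})-f_t(x_t)\to0$.

## 6 Conclusions

The conditions of Gibson et al. ensure that one step of the HT changes $W_t$ by at most $2\eta_t[f_t(w_t)-f_t(x_t)]$, where $w_t$ is the shifted minimizer. Smoothness makes this quantity nonpositive, and summing gives convergence. The first of these facts uses neither smoothness nor optimality, which is why Assumption 2 could be relaxed in a few lines. It may also be a useful starting point for stochastic costs and drifting optimal points.
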